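\documentclass[preprint,amsmath,amssymb,prl]{revtex4}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\stm}[1]{\medskip\noindent\textbf{#1}}
\begin{document}

\title{Pinwheel crystallization near threshold with and without ocular dominance bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the low-energy states of coupled Swift--Hohenberg models for orientation preference (OP) and ocular dominance (OD) maps of equal wavelength, on arbitrary periodic domains and with no restriction on the Fourier modes. The results hold near threshold, with OP much closer to threshold than OD, and for effective gradient coupling $\epsilon\mathcal B^4\ge1/6$. In the model of Reichl, L\"owel and Wolf, with a bias in the range that favors OD hexagons, every state of nearly minimal energy is locally close to a hexagonal pinwheel crystal outside an arbitrarily small fraction of the area. Without bias, the same holds for a square pinwheel crystal on OD stripes once a product-type coupling, with strength in an explicit window, is added. Dominance of one eye is therefore not necessary for pinwheel-rich ground states. The pinwheel densities are at least $3\sqrt3$ and $4$ respectively, up to an arbitrarily small error, uniformly in the system size and at all later times.
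\end{abstract}
\maketitle

Maps of orientation preference (OP) in the visual cortex contain pinwheels, points around which every orientation is represented. In many models of development these defects annihilate in pairs and leave a pattern of stripes \cite{WG}. Long-range interactions can prevent this \cite{Wolf}. Reichl, L\"owel and Wolf proposed that coupling to the map of ocular dominance (OD) can do so as well \cite{RLW}. They reduced two coupled Swift--Hohenberg equations to amplitude equations for six OP modes and compared several stationary solutions. If a contralateral bias makes the OD map hexagonal, a hexagonal pinwheel crystal has the lowest energy among these solutions once the effective coupling exceeds about $0.12$. Reichl et al.\ later treated further coupling energies one at a time \cite{I} and simulated the field equations \cite{II}. For two maps, they found pinwheel-rich optima only under a substantial bias, and identified this as a seemingly general condition. Crystallization without bias was seen in simulations with more than two maps \cite{II}.

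Two questions remain. The first is whether the crystal is a genuine ground state. The coupling resonates with a continuum of modes outside the six-mode ansatz, so superlattices, quasiperiodic maps and disordered maps all compete with it. Even within the ansatz, comparing known solutions does not bound the energy from below. The second question is whether the bias is needed.

Here we answer both questions near threshold, for effective coupling at least $1/6$. In the model of Ref.~\cite{RLW} we prove a sharp lower bound on the energy of arbitrary fields, with the backreaction on the OD map included, and show that only the hexagonal crystal approaches it. We then show that two of the coupling energies of Ref.~\cite{I}, acting together, make a pinwheel crystal the ground state at zero bias. The proofs pass to stationary random fields, a device used for vortex lattices in Ref.~\cite{SS}. They also use the scarcity of four-wave resonances on a circle, as in Zygmund's $L^4$ estimate \cite{Z}. The main new step is an explicit sum-of-squares identity for the OP energy, with enough margin to exclude all modes off the OD lattice.

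The OP map is a complex field $z(\mathbf x)$, whose zeros are the pinwheel centers, and the OD map is a real field $o(\mathbf x)$. Both are $H^2$ functions on a flat torus $\mathbb T$ of any size and shape, and $\av{\cdot}$ is the spatial average. We set $k_c=1$, so the column spacing is $\Lambda=2\pi$. The dynamics is the gradient flow of
\begin{align}
E=\Big\langle &|(1+\Delta)z|^2-r_z|z|^2+\tfrac12|z|^4
+\tfrac12\big((1+\Delta)o\big)^2-\tfrac12r_oo^2+\tfrac14o^4-\gamma o\nonumber\\
&+\epsilon|\nabla z\cdot\nabla o|^4+\alpha o^2|z|^2\Big\rangle .\label{E}
\end{align}
For $\alpha=0$ this is the model of Ref.~\cite{RLW}. The product term belongs to the family of Ref.~\cite{I}. We write
\[
o=\sqrt{r_o}\,u,\quad z=\sqrt{r_z}\,\psi,\quad \gamma=\sqrt{r_o}\,\delta,\quad
g=\epsilon\mathcal B^4,\quad a=\alpha\mathcal B^2/r_z ,
\]
where $\mathcal B=\sqrt{r_o}\,b$ and the OD amplitude $b$ is given in each theorem. The scaled parameters $\delta,g,a$ are held fixed. Then $E=-\gamma^2/2+r_o^2E_o+r_z^2E_z$, with
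\begin{align}
E_o&=\frac{\av{((1+\Delta)u-\delta)^2}}{2r_o}+\av V,& V&=-\tfrac12u^2+\tfrac14u^4,\label{Eo}\\
E_z&=\frac{\av{|(1+\Delta)\psi|^2}}{r_z}+\av W,& W&=-|\psi|^2+\tfrac12|\psi|^4+\frac g{b^4}|\nabla u\cdot\nabla\psi|^4+\frac a{b^2}u^2|\psi|^2 .\label{Ez}
\end{align}
Always $W\ge-\frac12$. Without coupling, a pinwheel-free plane wave attains this bound.

Given a periodic pair $(u_*,\psi_*)$, let $\mathcal C$ be the compact set of its images under isometries of the plane and orientation shifts $\psi\to e^{i\chi}\psi$. Let $E_*$, $V_*$, $W_*$ be its values of $E$, $\av V$, $\av W$.

\stm{Definition.} The pair is the \emph{ground state near threshold, with pinwheel density $\rho$}, if the following holds. For all $\eta,R>0$ there is $\sigma>0$ such that, for each fixed ratio $r_z/r_o\in(0,\sigma]$ and all sufficiently small $r_o$, on every torus, every state with
\begin{equation}
E\le E_*+\sigma r_z^2\label{low}
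\end{equation}
has these properties:
\begin{enumerate}
\item[(i)] $E\ge E_*-\eta r_z^2$.
\item[(ii)] For a fraction at least $1-\eta$ of the points $\mathbf x\in\mathbb T$, the pair $(u,\psi)(\mathbf x+\cdot)$ is within $\eta$ of an element of $\mathcal C$, uniformly on the disc of radius $R$.
\item[(iii)] $z$ has at least $(\rho-\eta)|\mathbb T|/\Lambda^2$ zeros.
\end{enumerate}
The required smallness of $r_o$ does not depend on the torus. We shall see that the minimizers of $E$ satisfy (\ref{low}) on all sufficiently large tori. Since $E$ decreases along the flow, a solution that satisfies (\ref{low}) once satisfies (i)--(iii) at all later times.

Put $\mathbf k_l=(\cos\frac{l\pi}3,\sin\frac{l\pi}3)$ for $l\in\mathbb Z_6$, $\theta_j=\mathbf k_{2j}\cdot\mathbf x$ for $j=0,1,2$, and $\omega=e^{2\pi i/3}$.

\stm{Theorem 1.} \emph{Let $\alpha=0$, $g\ge1/6$, $\delta>0$ and
\begin{equation}
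\frac5{57+18\sqrt6}<\delta^2<\frac{15}{37},\qquad
b=\frac\delta5+\sqrt{\frac{\delta^2}{25}+\frac{1-3\delta^2}{15}} .\label{bias}
\end{equation}
Then the ground state near threshold is
\begin{equation}
u_*=\delta-2b\sum_j\cos\theta_j,\qquad
\psi_*=2A\sum_j\omega^j\cos(\theta_j+d/2),\label{hex}
\end{equation}
with $\cos d=5/13$, $A^{-2}=9+\frac{2889}{52}g$, and pinwheel density $3\sqrt3$.}

\medskip
The range (\ref{bias}) is approximately $0.222<\gamma/\sqrt{r_o}<0.637$. The pattern (\ref{hex}) is the one found in Ref.~\cite{RLW}, where the constants appear as $d\approx1.176$ and $55.6$. What is new is its optimality among all fields and the rigidity of states of nearly equal energy.

\stm{Theorem 2.} \emph{Let $\gamma=0$, $b=1/\sqrt3$, $g\ge1/6$ and $\kappa=\frac32+3g$. Let $a=(t-1)/(2t-1)$, where
\begin{equation}
\max\Big\{\frac{2+\sqrt{3\kappa-2}}3,\ \frac{\kappa+2}4\Big\}<t<\kappa .\label{win}
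\end{equation}
Then the ground state near threshold is
\begin{equation}
u_*=2b\cos x,\qquad \psi_*=\sqrt{2P_*}\,\sin x+i\sqrt{2N_*}\,\sin y,\label{sq}
\end{equation}
with $(P_*,N_*)=\frac{1-2a}{3\kappa-2}\,(3t-2,\ 2\kappa-2t)$ and pinwheel density $4$.}

\medskip
The window (\ref{win}) is nonempty for every $g\ge1/6$ and lies within $1/5<a<1/2$. At $g=1/6$ it is $1/5<a<1/3$. The added coupling $\alpha=3a\,r_z/r_o$ is thus small, although it acts at leading order on the OP map.

We first minimize $\E V$ and $\E W$ over ergodic stationary random fields on the plane that have finite fourth moments and solve $(1+\Delta)u=\delta$ and $(1+\Delta)\psi=0$. We then return to Eq.~(\ref{E}).

The spectrum of a stationary field is the support of its spectral measure. For $\psi$ and $u-\delta$ it lies on the unit circle. By ergodicity, a component with a single wave vector has constant modulus and is unique up to a constant factor, and the component with wave vector $0$ is the mean. Let $f_I$ be the spectral component of $f$ in a set $I$. We need two facts.

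(F1) Suppose that $f_i\in L^{p_i}$ have compact spectra $K_i$, with $p_i\ge2$, $\sum1/p_i\le1$ and $0\notin\sum K_i$. Then $\E\prod f_i=0$. Indeed, the Fourier transform of the bounded function $\E\prod f_i(\mathbf x_i)$ is supported in $\prod K_i$ and, by stationarity, in the set where the wave vectors sum to zero. In particular, a product of two $L^4$ fields has spectrum in $K_1+K_2$.

(F2) Suppose that $f\in L^4$ has spectrum on the circle and $I$ is an open arc of length at most $\pi$. Then $f_I\in L^4$, and $f_{I'}\to f_I$ in $L^4$ as $I'$ exhausts $I$ by relatively compact open subarcs. To see this, recall that the ergodic Hilbert transform of a measure-preserving flow is bounded on $L^p$ for $1<p<\infty$, with a constant depending only on $p$ \cite{Cot,Cal}. Projection on an open half-plane of wave vectors is a polynomial in this transform, and projection on an open sector is a product of two such projections. For bounded fields the sector projections converge in $L^2$ and are bounded in $L^8$, so they converge in $L^4$. Density gives the general case.

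\stm{Lemma 1.} \emph{Let $f\in L^4$ have spectrum on the circle, and let $f=\sum_jf_j$ be a finite sum of its components in disjoint sets $I_j\cup-I_j$. Suppose that each $I_j$ is a point or an open arc of length at most $\pi$. Put $N_j=\E|f_j|^2$ and $S_j=\E f_j^2$. Then}
\begin{equation}
\E|f|^4\ge\sum_j\big(N_j^2+\tfrac12|S_j|^2\big)+\sum_{i\ne j}\big(2N_iN_j+\re S_i\bar S_j\big).\label{four}
\end{equation}

\noindent\emph{Proof.} By (F2) we may assume that the spectra are compact subsets of the given sets. A nonzero vector is a sum of two unit vectors in at most one way, up to order. By (F1), the only surviving terms of $\E f^2\bar f^2$ are therefore $\E|f_j|^4$, $\E|f_i|^2|f_j|^2$ and $\E f_i^2\bar f_j^2$. For $i\ne j$ the spectra of the two quadratic factors meet only at $0$, so these expectations factorize into $N_iN_j$ and $S_i\bar S_j$. Finally, split $f_j=f_++f_-$ according to $\pm I_j$. Then
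\[
\E|f_j|^4=\E(|f_+|^2+|f_-|^2)^2+2\E|f_+f_-|^2\ge N_j^2+\tfrac12|S_j|^2,
\]
because $S_j=2\E f_+f_-$. \hfill$\square$

\medskip
As in Ref.~\cite{RLW}, we begin with the OD map alone. The next lemma reduces it to the classical comparison of stripes and hexagons.

\stm{Lemma 2.} \emph{In the setting of either theorem, $\E V\ge V_*$. Equality holds only if $u$ is almost surely the image of $u_*$ under an isometry.}

\smallskip\noindent\emph{Proof.} Put $\varphi=u-\delta$ and $\mu=1-3\delta^2$. Then
\[
\E V=V(\delta)+\E\big[-\tfrac12\mu\varphi^2+\delta\varphi^3+\tfrac14\varphi^4\big].
\]
Divide the circle into $6L$ equal open arcs whose endpoints carry no spectral mass. They form $L$ classes under rotation by $\pi/3$. In each class choose three arcs at mutual angles $2\pi/3$, with components $\varphi_1,\varphi_2,\varphi_3$ of $L^2$ norms $b_1,b_2,b_3$. The other three components of the class are their complex conjugates.

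Three unit vectors sum to zero only at mutual angles $2\pi/3$. Hence $\E\varphi^3$ is the sum over classes of $12\re\E\varphi_1\varphi_2\varphi_3$. The factorization in Lemma 1 gives $\|\varphi_1\varphi_2\|_2=b_1b_2$, so $|\E\varphi_1\varphi_2\varphi_3|\le b_1b_2b_3$. With $m=\frac12\E\varphi^2$, Eq.~(\ref{four}) now yields
\begin{equation}
\E V-V(\delta)\ge-\mu m+3m^2-\sum_{\rm classes}\Big(12\delta\,b_1b_2b_3+\tfrac32\sum_ib_i^4\Big).\label{od}
\end{equation}

Consider a class of mass $m'=\sum b_i^2>0$, and put $\beta=\sum_{i<j}b_i^2b_j^2\in[0,m'^2/3]$. Since $\beta^2\ge3m'(b_1b_2b_3)^2$, its term in (\ref{od}) is at most $\frac32m'^2+\beta(12\delta/\sqrt{3m'}-3)$. This is linear in $\beta$, hence at most
\[
\Phi(m')=\max\big\{\tfrac32m'^2,\ 12\delta(m'/3)^{3/2}+\tfrac12m'^2\big\}.
\]
The ratio $\Phi(m')/m'$ is strictly increasing. The sum over classes is therefore at most $\Phi(m)$, with equality only if one class carries all the mass. Thus $\E V-V(\delta)$ is at least the smaller of
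\[
F_{\rm st}=-\mu m+\tfrac32m^2,\qquad
F_{\rm hex}=-3\mu\tilde b^2-12\delta\tilde b^3+\tfrac{45}2\tilde b^4\quad(m=3\tilde b^2).
\]

For $\delta=0$ the minimum is $F_{\rm st}=-1/6$, at $m=1/3$. For $\delta>0$ the local minimum of $F_{\rm hex}$ is at $\tilde b=b$, where $\mu=15b^2-6\delta b$ and $F_{\rm hex}=6\delta b^3-\frac{45}2b^4$. This is negative exactly when $b>4\delta/15$, that is, $\delta^2<15/37$. If $\mu\le0$, then $\min F_{\rm st}=0$. If $\mu>0$, then $b>2\delta/5$, $\min F_{\rm st}=-\mu^2/6$, and
\[
F_{\rm hex}+\mu^2/6=3b^2(5b^2-8\delta b+2\delta^2).
\]
This is negative exactly when $b<(4+\sqrt6)\delta/5$, which is the lower bound in (\ref{bias}). So $\E V\ge V_*$ in both settings.

In case of equality, one class carries all the mass for every $L$. For $\delta=0$ it has $\beta=0$, and under (\ref{bias}) it has $b_1=b_2=b_3=b$. Letting $L\to\infty$ shows that the spectrum is an antipodal pair or a regular hexagon, respectively. The components then have constant modulus $b$. In the hexagonal case $\varphi_1\varphi_2\varphi_3$ is constant, and equality forces it to be $-b^3$. This identifies $u$. \hfill$\square$

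\medskip
We turn to the OP map. When $u$ is an image of $u_*$, its orientation is nonrandom by ergodicity, and its position in the unit cell is uniformly distributed. We measure $\mathbf x$ relative to the OD pattern and decompose
\[
\psi=\psi_0+\psi_1,\qquad \psi_0=\E[\psi\,|\,u].
\]
Here $\psi_0$ is a deterministic combination of the unit wave vectors in the reciprocal lattice of $u_*$. The remainder $\psi_1$ has no spectral mass at these vectors, and $\E[\nabla\psi_1|u]=0$.

\stm{Proposition 1.} \emph{In the setting of Theorem 1, suppose that $u$ is almost surely an image of $u_*$. Then $\E W\ge W_*=-3A^2$, with equality only if $(u,\psi)\in\mathcal C$ almost surely.}

\smallskip\noindent\emph{Proof.} Put $e_l=e^{i\mathbf k_l\cdot\mathbf x}$, $H=\sum_le_l$ and $\D=-2\nabla H\cdot\nabla$, so that $\nabla u\cdot\nabla\psi=\frac b2\D\psi$. With $h=8/g\in(0,48]$,
\begin{equation}
\E W=-\E|\psi|^2+\frac g{16}\E\big[|\D\psi|^4+h|\psi|^4\big].\label{W}
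\end{equation}
For $m\in\mathbb Z_6$ let $Z_m=\iota_m\sum_le^{i\pi ml/3}e_l$, where $\iota_m=1$ for even $m$ and $\iota_m=i$ for odd $m$. Let $X_m=\D Z_m$. Then $\bar Z_m=Z_{-m}$ and $\bar X_m=X_{-m}$. Write $\psi_0=\sum c_mZ_m$ and $\E|\psi_1|^2=6\nu$, so that $\E|\psi|^2=6(|c|^2+\nu)$. We will show that
\begin{equation}
\tfrac16\E\big[|\D\psi|^4+h|\psi|^4\big]\ge\lambda(|c|^2+\nu)^2+45\nu^2,\qquad
\lambda=\tfrac{5778}{13}+9h .\label{goal}
\end{equation}

We first compute $K=\frac16\av{|\D\psi_0|^4+h|\psi_0|^4}$. Define
\begin{align*}
n&=(n_0,n_1,n_2,n_3)=(|c_0|^2,\ |c_1|^2+|c_{-1}|^2,\ |c_2|^2+|c_{-2}|^2,\ |c_3|^2),\\
p&=(p_1,p_2,p_3)=(c_1\bar c_0+c_0\bar c_{-1},\ c_2\bar c_1+c_{-1}\bar c_{-2},\ c_3\bar c_2+c_{-2}\bar c_3),\\
q&=(q_1,q_2,q_3,q_4)=(c_2\bar c_0+c_0\bar c_{-2},\ c_1\bar c_{-1},\ c_3\bar c_1+c_{-1}\bar c_3,\ c_{-2}\bar c_2),\\
v_1&=2\re c_0\bar c_3,\qquad v_2=c_1\bar c_{-2}+c_2\bar c_{-1}.
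\end{align*}
These are the coefficients in
\begin{align}
|\D\psi_0|^2={}&\sum_{m=0}^3n_m|X_m|^2+v_1X_0X_3+2\re\big[v_2X_1X_2+p\cdot(X_0X_1,X_2X_{-1},X_3X_{-2})\nonumber\\
&+q\cdot(X_0X_2,X_1^2,X_3X_{-1},X_{-2}^2)\big],\label{coord}
\end{align}
and the same expansion holds for $|\psi_0|^2$ with $Z$ in place of $X$.

The average of four factors $X_m$ or $Z_m$ vanishes unless the indices sum to $0$ modulo $6$. The remaining averages are finite sums. For $Z$ one counts quadruples of wave vectors with zero sum. For $X$ one uses $w_l=\D e_l=\sum_{l'}2(\mathbf k_l\cdot\mathbf k_{l'})e_le_{l'}$. The averages $\av{w_{l_1}w_{l_2}w_{l_3}w_{l_4}}$ are invariant under permutations and under $l\to l+1$ and $l\to-l$. On the sixteen orbits of $l_1l_2l_3l_4$ they are
\[
\begin{array}{cccccccc}
0000&0001&0002&0003&0011&0022&0033&0012\\
16&28&25&154&33&41&324&29\\ \hline
0013&0014&0015&0023&0024&0123&0124&0134\\
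129&79&30&126&-36&66&36&162
\end{array}
\]
Summation gives
\begin{align}
K={}&n^TG_0n+2p^*G_1p+2q^*G_2q+(2688+5h)v_1^2-4(84+h)v_1\re v_2\nonumber\\
&+(276+8h)|v_2|^2+(408+4h)(\im v_2)^2 .\label{K}
\end{align}
All matrices below are real symmetric, and we display their upper halves:
\begin{align*}
G_0&=\begin{pmatrix}15504+15h&1536+5h&2472+3h&2688+5h\\&594+9h&240+5h&396+3h\\&&474+9h&276+5h\\&&&864+15h\end{pmatrix},\\
G_1&=\begin{pmatrix}1536+5h&492-h&-84-h\\&240+5h&-12-h\\&&276+5h\end{pmatrix},\\
G_2&=\begin{pmatrix}2472+3h&492-h&-84-h&-588-3h\\&594+9h&108-3h&-102-h\\&&396+3h&-12-h\\&&&474+9h\end{pmatrix}.
\end{align*}

Next we write $K-\lambda|c|^4$ as a sum of nonnegative terms. Put
\[
s=(s_0,s_1,s_2,s_3)=(c_0^2,\,2c_1c_{-1},\,2c_2c_{-2},\,c_3^2),\qquad \ell=5q_1+3q_2+q_3-2q_4,
\]
and $[ij]=n_in_j+\re s_i\bar s_j$. Expanding the definitions gives
\begin{gather*}
|p_1|^2=[01],\quad |q_1|^2=[02],\quad |p_2|^2+|v_2|^2=[12],\quad |q_3|^2=[13],\quad |p_3|^2=[23],\\
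|q_2|^2=\tfrac14|s_1|^2,\quad |q_4|^2=\tfrac14|s_2|^2,\quad n_0^2=|s_0|^2,\quad n_3^2=|s_3|^2 .
\end{gather*}
In (\ref{K}) we exchange the left sides of these nine identities for their right sides, with the respective multipliers
\begin{gather*}
38h-1824,\quad 38h-1824,\quad 276+8h,\quad 180+12h,\quad 338+8h,\\
784+17h,\quad 624+12h,\quad 15000,\quad 419+6h .
\end{gather*}
The result is the identity
\begin{align}
K-\lambda|c|^4={}&27|\ell|^2+p^*M_pp+q^*M_qq+s^*M_ss+\tfrac{24}{13}(9n_1-4n_2)^2\nonumber\\
&+(408+4h)(\im v_2)^2+(2688+5h)v_1^2+R_1+R_2,\label{sos}
\end{align}
where
\begin{align*}
M_p&=\begin{pmatrix}4896-28h&984-2h&-168-2h\\&204+2h&-24-2h\\&&214+2h\end{pmatrix},\\
M_q&=\begin{pmatrix}6093-32h&579-2h&-303-2h&-906-6h\\&161+h&135-6h&-42-2h\\&&585-6h&30-2h\\&&&216+6h\end{pmatrix},\\
M_s&=\begin{pmatrix}15000&19h-912&19h-912&0\\&196+\frac{17}4h&138+4h&90+6h\\&&156+3h&169+4h\\&&&419+6h\end{pmatrix},\\
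R_1&=26(84+h)n_0n_2+82n_1n_3-4(84+h)v_1\re v_2,\\
13R_2&=(774+78h)n_0^2+7n_3^2+(4668+390h)n_0n_1+612n_0n_2\\
&\quad+(58332-104h)n_0n_3+14(n_1+n_2)n_3 .
\end{align*}
Clearly $R_2\ge0$. Also $R_1\ge0$, because $|v_1v_2|\le2\sqrt{n_0n_1n_2n_3}$ and $16(84+h)\le26\cdot82$. The three matrices are affine in $h$, so they are positive definite on $[0,48]$ if they are so at the endpoints. There the pivots of Gaussian elimination, rounded down, are
\[
\begin{array}{c|c|c|c}
&M_p&M_q&M_s\\ \hline
h=0&4896,\ 6,\ 192&6093,\ 105,\ 316,\ 41&15000,\ 140,\ 52,\ 102\\
h=48&3552,\ 78,\ 252&4557,\ 157,\ 184,\ 17&15000,\ 400,\ 27,\ 262
\end{array}
\]
Hence $K\ge\lambda|c|^4+27|\ell|^2$.

The spare term $27|\ell|^2$ controls the modes off the lattice. A nonzero reciprocal lattice vector that is a difference of two unit vectors has length $1$, $\sqrt3$ or $2$, and both unit vectors are then among the $\mathbf k_l$. The spectral measure $\varsigma$ of $\psi_1$ is therefore singular to each of its nontrivial lattice translates. Consequently the second moments of $\psi_1$ and $\nabla\psi_1$, conditional on $u$, are constants, and
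\[
\E\big[|\psi|^2\,\big|\,u\big]=|\psi_0|^2+6\nu,\qquad
\E\big[|\D\psi|^2\,\big|\,u\big]=|\D\psi_0|^2+\int4(\mathbf k\cdot\nabla H)^2\,d\varsigma(\mathbf k).
\]
For $\mathbf k$ at angle $\chi$, the function $4(\mathbf k\cdot\nabla H)^2$ has the form (\ref{coord}) with
\[
n=\tfrac1{36}(1,2,2,1),\qquad q=\tfrac1{36}e^{-2i\chi}(2,1,2,1),\qquad p=0,\qquad v_1=v_2=0 .
\]
For $\mathbf k=\mathbf k_0$ this follows from $e_0=\frac16\sum\bar\iota_mZ_m$, and for the other $\mathbf k_l$ by rotation. It then holds for all $\chi$, since both sides are linear in $1,\cos2\chi,\sin2\chi$. The integral thus adds $\frac\nu6(1,2,2,1)$ to $n$ and $\frac\tau6(2,1,2,1)$ to $q$, for some $\tau$ with $|\tau|\le\nu$.

We apply the conditional Jensen inequality to both fourth moments, and evaluate the gradient part by (\ref{K}) at $h=0$. The left side of (\ref{goal}) is then at least
\begin{align*}
&K+2\nu(4368n_0+600n_1+696n_2+816n_3)+4\re\bar\tau J\\
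&\qquad+1296\nu^2+648|\tau|^2+6h(2|c|^2\nu+\nu^2),
\end{align*}
where $J=780q_1+282q_2+120q_3-138q_4$. Since $\lambda-6h<589$, this exceeds $\lambda(|c|^2+\nu)^2$ by at least
\begin{equation}
K-\lambda|c|^4+2\nu Y-4|\tau||J|+707\nu^2+648|\tau|^2,\label{rest}
\end{equation}
with $Y=3779n_0+11n_1+107n_2+227n_3$. Now $J-94\ell=310q_1+26q_3+50q_4$, so
\[
2|J-94\ell|\le620\sqrt{2n_0n_2}+52\sqrt{2n_1n_3}+50n_2\le Y .
\]
The last step uses $2\cdot620^2\le4\cdot3779\cdot57$ and $2\cdot52^2\le4\cdot11\cdot227$. Moreover $376|\tau||\ell|\le27|\ell|^2+1310|\tau|^2$. Hence (\ref{rest}) is at least $(K-\lambda|c|^4-27|\ell|^2)+45\nu^2$, which proves (\ref{goal}).

Since $g\lambda/8=A^{-2}$, Eqs.~(\ref{W}) and (\ref{goal}) give
\[
\E W\ge-6(|c|^2+\nu)+3A^{-2}(|c|^2+\nu)^2\ge-3A^2 .
\]
Equality requires $\nu=0$, $|c|=A$ and the vanishing of every term on the right of (\ref{sos}). From $s=0$ we get $c_0=c_3=0$ and, after a reflection, $c_{-1}=0$. From $9n_1=4n_2$ we get $c_1\ne0$, and then $p_2=0$ gives $c_2=0$. Finally $\im v_2=0$ gives $c_1=\pm\frac23c_{-2}$. Conversely, such $c$ make all terms vanish. Because $Z_1=-2\sum\omega^j\sin\theta_j$, $Z_{-2}=2\sum\omega^j\cos\theta_j$ and $\tan(d/2)=2/3$, these fields are the images of (\ref{hex}). \hfill$\square$

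\stm{Proposition 2.} \emph{In the setting of Theorem 2, suppose that $u$ is almost surely an image of $u_*$. Then $\E W\ge W_*$, with equality only if $(u,\psi)\in\mathcal C$ almost surely.}

\smallskip\noindent\emph{Proof.} Now $\psi_0=\sqrt2(c\sin x+c'\cos x)$. Put
\[
P=|c|^2,\quad C=|c'|^2,\quad N=\E|\psi_1|^2,\quad S_1=\E\psi_1^2,\quad M=|S_1|\le N,
\]
and $S_0=c^2+c'^2$. We estimate the three nontrivial terms of $W$.

The factor $u^2=2b^2(1+\cos2x)$ couples distinct unit wave vectors only if they are $\pm(1,0)$. The product term therefore equals $a(P+3C+2N)$.

By the conditional Jensen inequality, the gradient term satisfies
\begin{equation}
16g\,\E\big[\sin^4x\,|\partial_x\psi|^4\big]\ge16g\av{\sin^4x\,|\partial_x\psi_0|^4}\ge\tfrac g2(3P^2+10PC+35C^2).\label{jen}
\end{equation}
By strict convexity, the first step is an equality only if $\partial_x\psi_1=0$.

To $\E|\psi|^4$ we apply Lemma 1, with the point $(1,0)$ and the open upper half circle as the sets $I_j$. We also use $|S_0|\ge|P-C|$ and $\re S_0\bar S_1\ge-PM-CN$. Altogether $\E W\ge\Psi$, where
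\begin{align*}
\Psi={}&-(1-a)P-(1-2a)N+\tfrac12\big(\kappa P^2+4PN+N^2-2PM+\tfrac12M^2\big)\\
&+C\big[-(1-3a)+(\tfrac12+5g)P+N+(\tfrac34+\tfrac{35}2g)C\big].
\end{align*}

The function $\Psi$ is coercive on $P,C\ge0$, $0\le M\le N$. At a minimizer $\partial_N\Psi\ge0$, that is, $2P+N+C\ge1-2a$. If $C>0$, then $\partial_C\Psi=0$ and $g\ge1/6$ give
\[
1-3a=(\tfrac12+5g)P+N+(\tfrac32+35g)C>\tfrac23(2P+N+C)\ge\tfrac23(1-2a).
\]
This contradicts $a>1/5$. So $C=0$, and the optimal $M$ is $\min\{N,2P\}$.

On the cone $N\le2P$ we are left with
\[
\Psi=-(1-2a)(tP+N)+\tfrac12\big(\kappa P^2+2PN+\tfrac32N^2\big).
\]
This is strictly convex. Its critical point is $(P_*,N_*)$, which lies inside the cone because $(\kappa+2)/4<t<\kappa$. The critical value is
\[
-\frac{(1-2a)^2}2\,\frac{3t^2-4t+2\kappa}{3\kappa-2},
\]
and substituting (\ref{sq}) into $W$ shows that it equals $W_*$.

On the cone $N\ge2P$ one must subtract $\frac14(N-2P)^2$, and the quadratic part becomes $\frac12((\kappa-2)P^2+4PN+N^2)$. If $\kappa\ge6$, this is convex. The joined function is $C^1$, hence convex, and $(P_*,N_*)$ is its only minimizer. If $\kappa<6$, the quadratic part is indefinite, so the minimum over this cone lies on $N=2P$ or on $P=0$. The first edge belongs to the cone already treated. On the second, $\Psi\ge-\frac12(1-2a)^2$, which exceeds $W_*$ because $t>(2+\sqrt{3\kappa-2})/3$.

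Thus $\E W\ge W_*$, and equality requires $(P,C,N,M)=(P_*,0,N_*,N_*)$. By (\ref{jen}) it also requires $\psi_1=f_+e^{iy}+f_-e^{-iy}$, where $|f_\pm|$ and $f_+f_-$ are nonrandom. Then $M=N$ gives $|f_+|=|f_-|$. Finally $\re S_0\bar S_1=-PN$ fixes the phase of $\psi_1$ relative to $\psi_0$ to be $\pm\pi/2$. These fields are the images of (\ref{sq}). \hfill$\square$

\medskip
The pinwheels of both crystals can be listed explicitly. In (\ref{hex}) put $\vartheta_j=\theta_j+d/2$, so that $\sum\vartheta_j=\xi:=3d/2\notin\pi\mathbb Z$. The field vanishes exactly when the three $\cos\vartheta_j$ agree. Modulo $2\pi$, this gives three points $(\vartheta,\vartheta,\vartheta)$ with $3\vartheta=\xi$, and the three permutations of $(\xi,\xi,-\xi)$. The Jacobian is a nonzero multiple of $\sum_{i<j}\sin\vartheta_i\sin\vartheta_j$. This equals $3\sin^2\vartheta$ in the first case and $-\sin^2\xi$ in the second, so all six zeros are simple. The unit cell has area $2\Lambda^2/\sqrt3$, which gives $\rho=3\sqrt3$.

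The zeros of (\ref{sq}) are simple and form the lattice $\pi\mathbb Z^2$, which gives $\rho=4$. Square crystals are familiar from other models \cite{KW}. Here the pinwheels lie on the midlines of the OD stripes. Since $\partial_x\psi_*=0$ on the OD borders, iso-orientation lines cross the borders at right angles wherever they cross them.

It remains to return to the full energy (\ref{E}), including the backreaction and the modes off the critical circle.

\stm{Proof of Theorems 1 and 2.} Consider a sequence of tori and states with $r_o,r_z\to0$ and with $E_o,E_z$ bounded above. By (\ref{Eo}) and (\ref{Ez}), the fourth moments are bounded, and $(1+\Delta)u-\delta$ and $(1+\Delta)\psi$ tend to zero in mean square. In particular the averaged $H^2$ norms are bounded.

Translate each state by a uniformly distributed point of its torus. By Rellich's theorem and Markov's inequality, the resulting stationary laws are tight in $W^{1,4}_{\rm loc}(\mathbb R^2)$, which embeds continuously in $C_{\rm loc}$. Any limit law is stationary and is carried by solutions of the two Helmholtz equations. The averages of $V$ and $W$ over the unit disc are lower semicontinuous and bounded below. Along a convergent subsequence, therefore,
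\[
\E V\le\liminf E_o,\qquad \E W\le\liminf E_z .
\]
Almost every ergodic component of the limit is a field of the kind studied above. We draw two conclusions.

First, take $\psi=0$. Lemma 2 shows that $E_o\ge V_*-\varepsilon(r_o)$ for all tori and all states, with $\varepsilon(r_o)\to0$ as $r_o\to0$.

Second, suppose that $\limsup E_o\le V_*$ and $\limsup E_z\le W_*$. By Lemma 2, $u$ is an image of $u_*$ in almost every ergodic component. By Proposition 1 or 2, $E_z\to W_*$ and the limit law is carried by $\mathcal C$. Open neighborhoods of $\mathcal C$ then have probability tending to one. Hence for given $\eta,R$ there is $\sigma'>0$ such that
\begin{equation}
r_o,r_z\le\sigma',\qquad E_o\le V_*+\sigma',\qquad E_z\le W_*+\sigma'\label{near}
\end{equation}
imply both (ii) and $E_z\ge W_*-\eta/2$.

Put $\sigma=\frac12\min\{\sigma',\eta,1\}$ and fix $\varrho=r_z/r_o\le\sigma$. Take $r_o\le\sigma'$ so small that $\varepsilon(r_o)\le\sigma\varrho^2$. Condition (\ref{low}) reads
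\[
(E_o-V_*)+\varrho^2(E_z-W_*)\le\sigma\varrho^2 .
\]
It gives $E_z-W_*\le2\sigma$. Since $E_z\ge-\frac12$ and $W_*<0$, it also gives $E_o-V_*\le\varrho^2(\sigma+\frac12)\le\sigma$. So (\ref{near}) holds. This proves (ii), and $E-E_*\ge-(\sigma+\eta/2)r_z^2$ proves (i).

For (iii), choose $R'$ so large that every element of $\mathcal C$ has at least $(\rho-\eta/2)\pi R'^2/\Lambda^2$ zeros in the disc of radius $R'-1$. Surround these zeros by disjoint small circles, on which the crystal has winding number $\pm1$ and modulus at least some fixed $\eta_0>0$. Apply (ii) with radius $R'$ and a tolerance $\eta'<\min\{\eta_0,\eta/(2\rho)\}$, decreasing $\sigma$ if necessary. Around each point covered by (ii), $\psi$ has the same winding numbers, so each circle encloses a zero of $\psi$. Averaging over the center of the disc gives at least $(1-\eta')(\rho-\eta/2)|\mathbb T|/\Lambda^2$ zeros, which proves (iii). \hfill$\square$

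\medskip
Minimizers of $E$ exist by the direct method, and they satisfy (\ref{low}) on every torus that carries the crystal. On any other torus with shortest period $L$, cut the crystal off smoothly in a layer of unit width along the boundary of the Voronoi cell. This gives $\min E\le E_*+O(1/L)$ at fixed $r_o,r_z$. The theorems therefore describe the minimizers on all sufficiently large tori.

In the regime studied here, the crystal of Ref.~\cite{RLW} is thus selected among all maps, periodic or not, and the backreaction does not alter this. The need for a bias, however, depends on the coupling. With the gradient term alone, OD stripes admit the plane wave $\psi=e^{iy}$ at no cost, in agreement with Ref.~\cite{RLW}. The product term favors a standing wave locked to the stripes, while the gradient term penalizes the quadrature partner that would turn it into a parallel plane wave. In the window (\ref{win}) a perpendicular standing wave takes the place of that partner, and pinwheels result.

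Several points are left open. Our bound does not reach the interval $0.12\lesssim g<1/6$, where the comparison in Ref.~\cite{RLW} also favors the hexagonal crystal. The required smallness of $r_o$ and $r_z/r_o$ is not explicit. The theorems allow a small density of defects, so they give neither exact periodicity nor an upper bound on the number of pinwheels, and they do not show that random initial conditions reach low energy. The reduction to stationary fields is insensitive to the details of the coupling, and it may help to decide whether any combination of maps favors the irregular layouts seen in the cortex.

\end{document}
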